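# THE PRICE OF MANY CANDIDATES UNDER PARTIALLY ORDERED BIAS BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the aggregation of $K$ estimators whose unknown bias bounds are ordered by a meet-semilattice and whose errors are sub-Gaussian with known, $\kappa$-subadditive scales. The recent OACIS rule guarantees a mean absolute error within a factor $O(\kappa\sqrt{\log(K\rho)})$ of the best bias-plus-scale bound, where $\rho$ is the ratio of the largest scale to the smallest. We determine how far this factor can be improved. Let $\lambda$ be a known bound on the dependence between the errors; for Gaussian errors, it bounds the largest eigenvalue of the correlation matrix. In the worst case over semilattices, the optimal factor has order

$$\min\Big\{\rho,\ \ \kappa\sqrt{\log K+\log^+(\rho/\kappa)},\ \ \kappa^2\sqrt{1+\log\lambda+\log^+(\rho/\kappa^2)}\Big\},$$

with universal constants. In particular, independent candidates admit a guarantee that does not depend on their number, and such a guarantee must be quadratic in $\kappa$ when $\rho\ge\kappa^2$. The lower bounds hold for Gaussian errors with known covariance. The upper bounds are attained in polynomial time, using a new covering lemma for semilattices.

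## 1 INTRODUCTION

When estimators cannot be validated on held-out data, one can still tune them by checking their confidence intervals against each other. This usually requires all intervals to be correct at once. A union bound secures that requirement by widening each interval by a factor of order $\sqrt{\log K}$, so every added candidate weakens the guarantee.

Anonymous (2026) developed this approach for bias bounds that are only partially ordered. Their rule, OACIS, is minimax optimal when the intervals cover deterministically. On a meet-semilattice with $\kappa$-subadditive radii, it loses at most a factor $2\kappa$ against an oracle that knows the bias bounds. For sub-Gaussian errors, their statistical guarantee passes through simultaneous coverage and gives the factor $O(\kappa\sqrt{\log(K\rho)})$. Deterministic optimality does not tell us whether this factor is necessary.

We show that the answer depends on the dependence between the candidates. Independent errors are ordinarily the case in which a union bound is nearly exact. Here they make it avoidable, because a semilattice that requires many different comparisons also supplies many estimators that can be averaged within them. Correlated errors can remove the benefit of this averaging.

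For sub-Gaussian errors with known $\kappa$-subadditive scales and a known dependence bound $\lambda$, our main contributions are:

- the worst-case minimax oracle ratio, up to universal constants, for all $K\ge3$ and $\lambda,\kappa,\rho\ge1$;
- oracle inequalities for the mean absolute error (MAE) and the error quantiles that do not involve $K$ and have coefficient one on the bias;
- Gaussian examples showing that both $\sqrt{\log\lambda}$ and $\kappa^2$ are necessary in such an MAE inequality; and
- a covering lemma for semilattices, which yields a polynomial-time estimator.

**Paper organization.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 states the rate and the bounds behind it. Sections 5 and 6 present the covering lemma and the estimator, and Section 7 concludes. Full proofs are in Sections A to C.

## 2 RELATED WORK

**Lepski-type and black-box aggregation.** Lepski's method (Lepskii, 1991) and its black-box versions (Su et al., 2020; Tucker & Lee, 2021) treat totally ordered candidates. The logarithmic cost of adapting across noise scales is classical (Lepskii, 1991; Brown & Low, 1996), and it accounts for the logarithms of $\rho$ in our rate. The partially ordered model and $\kappa$-subadditivity are due to Anonymous (2026). The bound quoted above is their Proposition 5.2, in the nonasymptotic form of their Eq. (26), with the Hoeffding profile of their Table G.1.

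**Linear functionals over unions of convex sets.** Cai & Low (2004) and Juditsky & Nemirovski (2018) estimate a linear functional over a union of $K$ convex sets at a cost logarithmic in $K$. Sparse examples show that this cost cannot be removed in general (Cai & Low, 2004). We identify structure under which it can be removed, and we construct lower bounds that respect this structure. Our final aggregation step adapts the max–min combination of pairwise estimates used by Juditsky & Nemirovski. Our lower bounds use the $\chi^2$ mixture method (Ingster & Suslina, 2003) and a path planted in a tree, as in Arias-Castro et al. (2008).

**Spread set systems.** A random set is *spread* if it contains each fixed set with probability exponentially small in the size of that set. Spread distributions are dual to fractional covers (Talagrand, 2010). Pairwise intersecting families can be arbitrarily well spread (Alweiss et al., 2021), but not when their VC dimension is bounded (Ge et al., 2026; Shangguan, 2026; see also Balogh et al., 2024). Ge et al. prove this by comparing traces on level sets of the marginal probabilities with the Sauer–Shelah bound. Our Lemma 5.1 uses the same kind of comparison. Our families can have VC dimension of order $\log K$, however, and the new step is to use the meet operation in place of a dimension bound.

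## 3 PROBLEM SETUP

Let $(\mathcal V,\preceq)$ be a finite meet-semilattice with $|\mathcal V|\ge2$. Write $v\wedge w$ for the greatest common lower bound of $v$ and $w$. To estimate $\theta^\star\in\mathbb R$, we observe

$$\widehat m_v=\eta_v+\sigma_v\xi_v,\qquad v\in\mathcal V .$$

The *design* $(\mathcal V,\preceq,\sigma)$ is known. Logarithms are natural unless a base is shown, and $\log^+x=\max\{0,\log x\}$.

**Assumption I: Partially ordered bias bounds.** The unknown deterministic *instance* $\mathfrak s=(\theta^\star,\eta,b)$ satisfies $|\eta_v-\theta^\star|\le b_v$ for all $v$, and $b_w\le b_v$ whenever $w\preceq v$.

**Assumption II: Subadditive scales.** The scales are positive. For given $\kappa,\rho\ge1$, they satisfy

$$\sigma_{v\wedge w}\le\kappa(\sigma_v+\sigma_w)\quad(v,w\in\mathcal V),\qquad \sigma_{\max}/\sigma_{\min}\le\rho .$$

**Assumption III: Sub-Gaussian errors.** For a known $\lambda\ge1$ and all $v\in\mathcal V$, $x\in\mathbb R$ and $y\in\mathbb R^{\mathcal V}$,

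$$\mathbb E e^{x\xi_v}\le e^{x^2/2},\qquad \mathbb E e^{\langle y,\xi\rangle}\le e^{\lambda\|y\|_2^2/2}.\tag{1}$$

*Example 3.1* (Values of $\lambda$). Suppose that the first inequality in (1) holds and that $\mathcal V$ splits into $k$ classes, with independent errors inside each class. Hölder's inequality gives the second inequality with $\lambda=k$. Hence $\lambda=|\mathcal V|$ is always valid, and $\lambda=1$ is valid for candidates obtained from independent runs. For jointly Gaussian errors of unit variance, the least valid $\lambda$ is the largest eigenvalue of the correlation matrix.

**Objective: Minimax oracle ratio.** An oracle that knows $b$ can return a single candidate with MAE at most $\min_v(b_v+\sigma_v)$. We use this quantity as the benchmark.

**Definition 3.1** (Minimax oracle ratio). *Let*

$$\bar\alpha(K,\lambda,\kappa,\rho)=\sup_{\text{designs}}\ \inf_{\widehat\theta}\ \sup_{\mathfrak s,\ \mathrm{law}(\xi)}\ \frac{\mathbb E|\widehat\theta-\theta^\star|}{\min_v(b_v+\sigma_v)},$$

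*where the suprema are subject to $|\mathcal V|\le K$ and Assumptions I–III.*

## 4 MINIMAX ANALYSIS

**Theorem 4.1** (Minimax rate). *For $K\ge3$ and $\lambda,\kappa,\rho\ge1$, put*

$$\Psi=\min\Big\{\rho,\ \ \kappa\sqrt{\log K+\log^+(\rho/\kappa)},\ \ \kappa^2\sqrt{1+\log\lambda+\log^+(\rho/\kappa^2)}\Big\}.$$

*Then*

$$10^{-5}\,\Psi\le\bar\alpha(K,\lambda,\kappa,\rho)\le128\,\Psi .$$

*The lower bound holds even if $\xi$ is jointly Gaussian with unit variances and a known correlation matrix.*

The proof is completed in Section C.4. For $\kappa=1$ and $\lambda\le K$, the rate is $\min\{\rho,\sqrt{\log(e\lambda\rho)}\}$, so $\lambda$ takes the place of $K$. The two extremes of dependence behave as follows, with $\asymp$ denoting equality up to universal constants.

**Corollary 4.1** (Arbitrary dependence). *If $K\ge3$ and $\rho\ge\kappa^2\sqrt{\log K}$, then $\bar\alpha(K,K,\kappa,\rho)\asymp\kappa\sqrt{\log(K\rho)}$.*

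In this regime, no estimator improves on the order of the OACIS guarantee.

**Corollary 4.2** (Independence). *With $\lambda=1$,*

$$\sup_{K}\bar\alpha(K,1,\kappa,\rho)\asymp\min\Big\{\rho,\ \kappa^2\sqrt{1+\log^+(\rho/\kappa^2)}\Big\}.$$

Thus $K$ can be removed from the guarantee, but the linear dependence on $\kappa$ cannot be kept when this is done.

### 4.1 Upper bounds

**Theorem 4.2** (Oracle inequalities without $K$). *Suppose Assumptions I–III hold, and put $j_v=\min\{\lceil\log_2(\sigma_v/\sigma_{\min})\rceil,\ \log_2^+(\rho/\kappa^2)\}$. The estimator of Section 6 satisfies*

$$\mathbb E|\widehat\theta-\theta^\star|\le\min_v\Big\{b_v+48\kappa^2\sigma_v\sqrt{7+\log\lambda+j_v}\Big\}.\tag{2}$$

*When calibrated to $\delta\in(0,1)$, it satisfies, with probability at least $1-\delta$,*

$$|\widehat\theta-\theta^\star|\le\min_v\Big\{b_v+32\kappa^2\sigma_v\sqrt{7+\log\big(\lambda(j_v+2)/\delta\big)}\Big\}.\tag{3}$$

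*Proof sketch.* Every estimator below $v\wedge w$ has bias at most $\min\{b_v,b_w\}$. We can therefore compare $v$ with $w$ through a median of averages over blocks of such estimators. Section 5 supplies blocks that serve all pairs of a given scale and have a small total failure probability. The blocks may contain meets of four candidates, which produces $\kappa^2$. The full proof is in Section B. □

Without averaging, the same construction gives the second term of $\Psi$.

**Proposition 4.1** (Bound without averaging). *Under Assumptions I–III, a polynomial-time estimator satisfies*

$$\mathbb E|\widehat\theta-\theta^\star|\le\min_v\Big\{b_v+24\kappa\sigma_v\sqrt{\log|\mathcal V|+\log_2^+(\rho/\kappa)}\Big\}.$$

Strong correlation is also inexpensive when it comes from a few common factors.

**Proposition 4.2** (Common factors). *Suppose Assumptions I and II hold and $\xi$ is centered Gaussian with unit variances. Suppose it is known that at most $k\ge1$ eigenvalues of its correlation matrix exceed $\lambda\ge1$. Then a polynomial-time estimator satisfies*

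$$\mathbb E|\widehat\theta-\theta^\star|\le\min_v\Big\{b_v+144\kappa^2\sigma_v\sqrt{7+k+\log\lambda+j_v}\Big\}.$$

### 4.2 Lower bounds

**Proposition 4.3** (Hard designs). *Let $t,\kappa\ge1$ and $a_0=\max\{1,t/\kappa^2\}$. In each case below, there is a $\kappa$-subadditive design with unit-variance Gaussian errors of known correlation on which every estimator has worst-case oracle ratio at least $t/5300$.*

*(a) If $t>\kappa$: the design has $\log|\mathcal V|\le48t^2/\kappa^2$ and $\sigma_{\max}/\sigma_{\min}\le8t$. Its correlation matrix has largest eigenvalue at most $e^{25a_0^2}$, and is the identity if $t\le\kappa^2$.*

*(b) If $t>\kappa$: the design has $\log|\mathcal V|\le48t^2/\kappa^2$ and $\sigma_{\max}/\sigma_{\min}\le8\kappa^2e^{a_0^2}$, and its errors are independent.*

*(c) For every $t\ge1$: the design has $|\mathcal V|=3$ and $\sigma_{\max}/\sigma_{\min}=pe^{t^2/p^2}$, where $p=\min\{t,\kappa\}$, and its errors are independent.*

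*Proof sketch.* One candidate reports the value $0$, and many others report $\Delta$. If one of the latter is correct, its meet with the first candidate has a shifted mean, but this shift is hidden among the other pairwise meets. Subadditivity forces deeper meets to exist, and these could reveal the answer. In (a), we build them from shared variables on a tree, so that together they reveal only a weakly shifted random path. Case (c) is the classical two-point argument. The full proof is in Section C. □

## 5 COVERING LOWER SETS

Let $G\subseteq\mathcal V$, and let $\mathcal W\subseteq\mathcal V$ be nonempty with

$$w\wedge w'\in G\qquad\text{for all }w,w'\in\mathcal W.\tag{4}$$

We do not assume that $G$ is closed under meets. A *block* is a nonempty subset of $G$. Define

$$X(w)=\{z\in G:z\preceq w\},\qquad L=10+2\log\lambda,\qquad c(S)=\exp\big(-\max\{L,\ |S|/\lambda\}\big).$$

The cost $c(S)$ will control the probability that the average over $S$ is inaccurate.

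**Lemma 5.1** (Popular block). *Under (4), for every random element $W$ of $\mathcal W$ there is a block $S$ with*

$$\Pr\{S\subseteq X(W)\}>c(S).$$

*Writing $\pi_z=\Pr\{z\preceq W\}$, one can take $S$ to be a singleton or a set $\{z\in X(w):\pi_z\ge\pi_{z'}\}$ with $w\in\mathcal W$ and $z'\in G$.*

*Proof sketch.* If no block is popular, then $X(W)$ has very many different traces on a level set of $\pi$. These traces shatter a large set. In a semilattice, a shattered set produces exponentially many distinct meets, all of which lie in $G$. A lower level set must then carry much more mass. Starting from an extremal level set gives a contradiction. The full proof is in Section A.1. □

**Proposition 5.1** (Low-cost cover). *Assume (4), and let $T=\lceil\log_2|\mathcal V|\rceil$. One can construct in polynomial time a list of blocks $S_1,\dots,S_R$, with repetitions allowed, such that every $X(w)$, $w\in\mathcal W$, contains at least $T$ listed blocks and*

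$$\sum_{r=1}^Rc(S_r)\le3T.$$

The cost per unit of coverage is at most $3$, regardless of $|\mathcal V|$.

## 6 ALGORITHM

Set $\gamma=4\kappa^2$ and $\tau_j=\gamma2^j\sigma_{\min}$. Let $J$ be the least integer $j\ge0$ with $\tau_j\ge\sigma_{\max}$. Give each candidate the level

$$j(v)=\min\{J,\lceil\log_2(\sigma_v/\sigma_{\min})\rceil\}.$$

These definitions imply

$$\tau_{j(v)}\le2\gamma\sigma_v,\qquad J\le\log_2^+(2\rho/\gamma).\tag{5}$$

The estimator has three steps.

1. For each level $j$, apply Proposition 5.1 to $\mathcal W_j=\{v\wedge w:\ j(v),j(w)\le j\}$ and $G_j=\{z:\sigma_z\le\tau_j\}$.
2. For $w\in\mathcal W_j$, let $M_j(w)$ be a median of the averages $|S|^{-1}\sum_{z\in S}\widehat m_z$ over the listed blocks $S\subseteq X(w)$, counted with repetitions.
3. With $j(v,w)=\max\{j(v),j(w)\}$ and $\operatorname{sgn}0=0$, return

$$\widehat\theta=\max_v\min_w\Big\{M_{j(v,w)}(v\wedge w)+r_{j(v,w)}\operatorname{sgn}\big(j(w)-j(v)\big)\Big\}.\tag{6}$$

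With $\Lambda=13+2\log\lambda$, the offsets for (2) and (3) are, respectively,

$$r_j=\tau_j\sqrt{2\Lambda+4j},\qquad r_j=\tau_j\sqrt{2\Lambda+2\log\big((j+1)(j+2)/\delta\big)}.\tag{7}$$

At most $|\mathcal V|$ levels occur in (6), so the number of real-arithmetic operations is polynomial in $|\mathcal V|$. The blocks do not depend on the observations.

## 7 CONCLUSION

For known subadditive scales on a meet-semilattice, we have determined the worst-case oracle ratio up to constants. The OACIS guarantee has the optimal order under arbitrary dependence and a sufficiently wide range of scales. Under weak dependence, the number of candidates can be removed from the bound, at the necessary cost of a second factor of $\kappa$.

Our constants are large, and we make no claim about practical performance. Candidates computed from one dataset may have $\lambda$ comparable to $K$, in which case Theorem 4.2 does not reduce the dependence on $K$. We also do not treat estimated scales or an unknown $\lambda$. Finally, the hard designs are not grids, so particular orders may admit smaller ratios.

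## A PROOFS OF THE COVERING RESULTS

A set family *shatters* $S$ if its intersections with $S$ include every subset of $S$. We use the Sauer–Shelah lemma (Sauer, 1972): a family of subsets of an $N$-element set that shatters no $d$-element set has at most $\sum_{k<d}\binom Nk$ members.

### A.1 Proof of Lemma 5.1

We have $L^2\le100\lambda^{0.4}$ and $e^L=e^{10}\lambda^2>12800\lambda^2$. Since $e^y/y^2$ increases for $y\ge2$,

$$e^y>128\lambda y^2\qquad\text{for all }y\ge L.\tag{8}$$

Suppose that $\Pr\{S\subseteq X(W)\}\le c(S)$ for every block of the two stated forms. In particular, $\pi_z\le e^{-L}$ for all $z\in G$.

**Step 1: An extremal level set.** Define

$$A_x=\{z\in G:\pi_z\ge e^{-x}\},\qquad n(x)=\sum_{z\in A_x}\pi_z=\mathbb E|X(W)\cap A_x|,$$

$$g(y)=\sum_{z\in G}\pi_z\min\{1,e^y\pi_z\}=\int_0^\infty n(y+s)e^{-s}\,ds .$$

The function $n$ is a right-continuous step function with finitely many jumps. Hence $\Gamma=\max_{x\ge L}n(x)/x^2$ is attained. For $y\ge L$,

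$$g(y)\le\Gamma(y^2+2y+2)\le2\Gamma y^2.\tag{9}$$

Let $W'$ be an independent copy of $W$. By (4), the set $X(W)\cap X(W')$ contains $W\wedge W'$. Therefore

$$g(L)=e^L\sum_{z\in G}\pi_z^2=e^L\,\mathbb E|X(W)\cap X(W')|\ge e^L.$$

Together with (8) and (9), this gives $\Gamma>64\lambda$.

Fix a maximizer $x\ge L$, and put $n=n(x)=\Gamma x^2$ and $\ell=x+\log n$. Then $|A_x|\le e^xn=e^\ell$. Moreover,

$$n\ge16\lambda\ell^2.\tag{10}$$

If $\log n\le x$, this follows from $n>64\lambda x^2$. Otherwise it follows from (8) at $y=\log n$.

Set $Q=\lfloor e^{n/(2\lambda)}\rfloor$ and $d=\lceil5\ell\rceil$. By (10) and $\ell\ge10$,

$$Q\ge e^{7\ell^2},\qquad d\le6\ell,\qquad 2^d-1\ge e^{3\ell}=e^{3x}n^3.\tag{11}$$

Draw independent copies $W_1,\dots,W_Q$ of $W$. Let $F$ be the number of distinct traces $X(W_i)\cap A_x$. We bound $\mathbb EF$ from both sides.

**Step 2: A lower bound on the number of traces.** A trace has mean size $n$ and size at most $e^xn$. Thus its size is at least $n/2$ with probability at least $e^{-x}/2$.

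Each possible trace $S$ with $|S|\ge n/2$ is a block of the second stated form. Its probability $p_S$ is therefore at most $c(S)\le e^{-n/(2\lambda)}\le1/Q$. It appears in the sample with probability $1-(1-p_S)^Q\ge Qp_S/2$. Summing over these traces gives

$$\mathbb EF\ge Qe^{-x}/4.\tag{12}$$

**Step 3: An upper bound on the number of traces.** Let $D_i$ be the number of distinct meets $W_i\wedge W_k$ with $k\ne i$. By (4), each of them belongs to $X(W_i)\cap\bigcup_{k\ne i}X(W_k)$. Using independence, $Q\le e^n$, $n\ge L$ and (9), we get

$$\mathbb ED_i\le\sum_{z\in G}\pi_z\min\{1,Q\pi_z\}\le g(n)\le2\Gamma n^2\le n^3 .$$

Call $i$ *rich* if $D_i\ge2^d-1$. By Markov's inequality and (11), the expected number of rich indices is at most $Qe^{-3x}$.

Suppose that the traces of the non-rich indices shatter a $d$-element set $S\subseteq A_x$. Then some non-rich $i$ has $S\subseteq X(W_i)$. For each proper subset $S'$ of $S$, some $k\ne i$ has $S\cap X(W_k)=S'$. By the definition of the meet,

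$$\{z\in S:z\preceq W_i\wedge W_k\}=S'.$$

Different subsets $S'$ thus give different meets, so $D_i\ge2^d-1$. This contradicts the choice of $i$.

By the Sauer–Shelah lemma, the non-rich indices therefore have at most $\sum_{k<d}e^{\ell k}\le e^{\ell d}\le e^{6\ell^2}$ distinct traces. Hence

$$\mathbb EF\le e^{6\ell^2}+Qe^{-3x}\le Q\big(e^{-\ell^2}+e^{-3x}\big)\le2Qe^{-3x}.$$

Since $x\ge10$, this contradicts (12). □

### A.2 Proof of Proposition 5.1

We use the multiplicative-weights method for covering problems (Plotkin et al., 1995). Start with the empty list, and let $k_w$ count the listed blocks contained in $X(w)$. Put

$$\Phi=\sum_{w\in\mathcal W:\ k_w<T}2^{-k_w}.$$

While $\Phi>0$, give each $w$ with $k_w<T$ the probability $2^{-k_w}/\Phi$, and append a block $S$ supplied by Lemma 5.1. Finding it requires testing at most $|\mathcal V|+|\mathcal V|^2$ blocks. Each step increases at least one counter that is below $T$, so there are at most $|\mathcal V|T$ steps.

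Appending $S$ multiplies $\Phi$ by at most $1-c(S)/2\le e^{-c(S)/2}$. Initially $\Phi\le2^T$, and before the last step $\Phi\ge2^{-T}$. All blocks except the last therefore cost at most $4T\log2<2.8T$ in total. The last block costs at most $e^{-10}$. □

## B PROOFS OF THE UPPER BOUNDS

### B.1 The max–min step

**Lemma B.1** (Combining pairwise estimates). *Define $\tau_j$, $J$, $j(v)$ and $\mathcal W_j$ as in Section 6, with any $\gamma>0$. Suppose that $\Lambda\ge1$ and that, for $0\le j\le J$, statistics $M_j$ and random variables $N_j\ge0$ satisfy*

$$|M_j(w)-\theta^\star|\le b_w+N_j\quad(w\in\mathcal W_j),\qquad\Pr\{N_j>\tau_jx\}\le e^{\Lambda-x^2/2}\quad(x\ge0).\tag{13}$$

*With the first offsets in (7), the rule (6) has MAE at most $\min_v\{b_v+3r_{j(v)}\}$. With the second offsets, its error is at most $\min_v\{b_v+2r_{j(v)}\}$ with probability at least $1-\delta$.*

*Proof.* Put $Z=\max_j(N_j-r_j)_+$ and fix $v$. View the expression in (6) as a matrix, and recall that $b_{v\wedge w}\le b_v$.

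In row $v$, an entry with $j(w)>j(v)$ has a positive offset, so it is at least $\theta^\star-b_v-Z$. Every other entry of that row has level $j(v)$ and is at least $\theta^\star-b_v-2r_{j(v)}-Z$. The offsets in column $v$ have the opposite signs, so all entries of that column are at most $\theta^\star+b_v+2r_{j(v)}+Z$. The max–min value lies between the minimum of row $v$ and the maximum of column $v$. Therefore

$$|\widehat\theta-\theta^\star|\le b_v+2r_{j(v)}+Z.$$

For the first offsets, put $x_j=\sqrt{2\Lambda+4j}\ge\sqrt2$. Then

$$\mathbb EZ\le\sum_j\tau_j\int_{x_j}^\infty e^{\Lambda-x^2/2}dx\le\sum_j\frac{\tau_je^{-2j}}{x_j}\le\frac{\tau_0}{\sqrt2\,(1-2e^{-2})}\le\tau_0\le r_{j(v)}.$$

For the second offsets, $\Pr\{Z>0\}\le\sum_{j\ge0}\delta/\{(j+1)(j+2)\}=\delta$. □

### B.2 Proof of Theorem 4.2

For $j<J$, candidates of level at most $j$ have scale at most $2^j\sigma_{\min}$. Applying subadditivity twice shows that a meet of four of them has scale at most $\tau_j$. For $j=J$, we have $G_j=\mathcal V$. Thus (4) holds at every level.

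Fix $j$. For a block $S\subseteq G_j$, put $\varepsilon_S=|S|^{-1}\sum_{z\in S}\sigma_z\xi_z$. This variable is sub-Gaussian with variance proxy $\tau_j^2$, by Jensen's inequality and the first part of (1). By the second part, it also has variance proxy $\lambda\tau_j^2/|S|$. For $x^2/2\ge L$, it follows that

$$\Pr\{|\varepsilon_S|>\tau_jx\}\le2\exp\Big(-\frac{x^2}2\max\{1,|S|/\lambda\}\Big)\le2c(S)e^{L-x^2/2}.$$

Let $N_j$ be the $\lceil T/2\rceil$-th largest of $|\varepsilon_{S_1}|,\dots,|\varepsilon_{S_R}|$. By Markov's inequality and Proposition 5.1,

$$\Pr\{N_j>\tau_jx\}\le\frac2T\sum_r2c(S_r)e^{L-x^2/2}\le12e^{L-x^2/2}\le e^{\Lambda-x^2/2}.$$

The final bound is trivial when $x^2/2<L$.

If $S\subseteq X(w)$, then every $z\in S$ has $b_z\le b_w$. The average over $S$ is therefore within $b_w+|\varepsilon_S|$ of $\theta^\star$. Fewer than $T/2$ listed blocks have $|\varepsilon_S|>N_j$, whereas $X(w)$ contains at least $T$ listed blocks. Hence the median $M_j(w)$ is within $b_w+N_j$ of $\theta^\star$.

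This proves (13). Lemma B.1, (5) and $j(v)\le j_v$ now give (2) and (3). □

### B.3 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Take $\gamma=2\kappa$, $M_j(w)=\widehat m_w$ and $N_j=\max_{w\in\mathcal W_j}\sigma_w|\xi_w|$. Every $w\in\mathcal W_j$ has $\sigma_w\le\tau_j$. A union bound gives (13) with $\Lambda=\log(2|\mathcal V|)\le2\log|\mathcal V|$. Apply Lemma B.1 and (5). □

*Proof of Proposition 4.2.* The spectral decomposition gives $\xi=B\zeta+\xi'$, where $\zeta\sim N(0,I_k)$, each row of $B$ has norm at most one, and $\xi'$ satisfies (1). Use the same blocks and medians as in Section B.2, and define $N_j'$ from $\xi'$ as there. The first part of (13) then holds with $N_j=N_j'+\tau_j\|\zeta\|_2$. Since $\mathbb Ee^{\|\zeta\|_2^2/4}=2^{k/2}$,

$$\Pr\{N_j>3\tau_jx\}\le e^{\Lambda-x^2/2}+2^{k/2}e^{-x^2}\le e^{\Lambda+k-x^2/2}.$$

The proof of Lemma B.1 applies with $3\tau_j$ and $\Lambda+k$ in the offsets, and gives the claim. □

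## C PROOFS OF THE LOWER BOUNDS

### C.1 A testing inequality

The following standard argument is a form of the constrained risk inequality of Brown & Low (1996).

**Lemma C.1** (Mixture bound). *Let $\mathfrak s_o$ have target $0$ and oracle benchmark at most $1$. Let $\mathfrak s_i$, for $i$ in a finite set $I$, have target $\Delta>0$ and benchmark at most $s$. Suppose the data are a fixed function of a Gaussian vector with identity covariance and respective mean $\mu_o$ or $\mu_i$. Put*

$$\chi=|I|^{-2}\sum_{i,i'\in I}\exp\langle\mu_i-\mu_o,\ \mu_{i'}-\mu_o\rangle .$$

*Then every estimator has oracle ratio at least $\Delta/(8\max\{\chi,s\})$ on one of these instances.*

*Proof.* Let $P_o$ be the law of the Gaussian vector under $\mathfrak s_o$, and let $\bar P$ be the uniform mixture of the other laws. Then $\chi=\mathbb E_o(d\bar P/dP_o)^2$. If $\mathbb E_o|\widehat\theta|\ge\Delta/(8\chi)$, we are done. Otherwise $P_o\{\widehat\theta>\Delta/2\}\le1/(4\chi)$, and the Cauchy–Schwarz inequality gives $\bar P\{\widehat\theta>\Delta/2\}\le1/2$. Some $\mathfrak s_i$ then has MAE at least $\Delta/4$. □

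In the constructions below, all means belong to $\{0,\Delta\}$. Each instance has a designated candidate $v^\star$ such that $\eta_z=\theta^\star$ for all $z\preceq v^\star$. We set $b_z=0$ for these $z$ and $b_z=\Delta$ elsewhere. Assumption I then holds, and the benchmark is at most $\sigma_{v^\star}$.

### C.2 A semilattice built on a tree

Fix an integer $H\ge0$ and put $D=2^H$. A *node of height $h$* is a binary string of length $\ell_h$, where $\ell_h=8D^22^{-h}$ for $0\le h<H$ and $\ell_H=0$. Let $\mathrm{pre}_h$ denote truncation to the first $\ell_h$ symbols.

Let $\mathcal T$ consist of the pairs $(h,S)$ in which $0\le h\le H$ and $S$ is a nonempty set of at most $2^h$ nodes of height $h$. Define a partial order and a weight by

$$(h,S)\preceq(h',S')\iff h\ge h'\text{ and }S\supseteq\mathrm{pre}_h(S'),\qquad\omega(h,S)=\max\{|S|,2^{h-1}\}.$$

**Lemma C.2** (Tree semilattice). *The poset $\mathcal T$ is a meet-semilattice with $|\mathcal T|\le2^{9D^2}$, and $|\mathcal T|=1$ if $H=0$. Moreover, $1\le\omega\le D$ and $\omega(z\wedge z')\le\omega(z)+\omega(z')$.*

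*Proof.* Take $z=(h,S)$ and $z'=(h',S')$ with $h\ge h'$, and put $U=S\cup\mathrm{pre}_h(S')$. Their common lower bounds are the elements $(k,S'')\in\mathcal T$ with $k\ge h$ and $S''\supseteq\mathrm{pre}_k(U)$.

If $|U|\le2^h$, the greatest of these is $(h,U)$. Its weight is at most $\max\{|S|+|S'|,2^{h-1}\}\le\omega(z)+\omega(z')$.

Otherwise $h<H$ and $2^h<|U|\le2^{h+1}$. The greatest common lower bound is then $(h+1,\mathrm{pre}_{h+1}(U))$. Its weight is at most $|U|\le|S|+|S'|$.

Finally, each height $h<H$ contributes at most $(2^{\ell_h})^{2^h}=2^{8D^2}$ elements. Hence $|\mathcal T|\le1+H2^{8D^2}\le2^{9D^2}$. □

### C.3 Proof of Proposition 4.3

**Case (c).** Take two incomparable elements and their meet, with respective scales $1$, $s$ and $ps$, where $s=e^{t^2/p^2}$. These scales are $\kappa$-subadditive because $p\le\kappa$. Use independent errors and put $\Delta=ts$.

The two instances have mean vectors $(0,\Delta,0)$ and $(0,\Delta,\Delta)$, and they designate the first and second element, respectively. Then $\chi=\exp(\Delta^2/(ps)^2)=s$. Lemma C.1 gives a ratio of at least $t/8$.

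**Parameters for cases (a) and (b).** Choose

- in (a): $H=\lceil\log_2a_0\rceil$, $a=D=2^H$ and $s=1$;
- in (b): $H=0$, $a=a_0$ and $s=e^{a_0^2}$.

Since $t>\kappa$, both choices satisfy $D\le a$ and $a_0\le a\le2a_0\le2t/\kappa$. Put

$$\Delta=ts/4,\qquad u=\Delta/a\in[s/8,\ \kappa^2s/4],\qquad q=\lceil8a^2+t^2/\kappa^2\rceil,\qquad I=\{0,1\}^q.$$

As $q\ge\ell_0$, each $i\in I$ determines an element $\phi(i)=(0,\{\mathrm{pre}_0(i)\})\in\mathcal T$ of weight one.

**The order.** Let $o$ be an extra symbol. The set $\mathcal V$ consists of $\mathcal T$ and all subsets $P\subseteq I\cup\{o\}$ of size one or two. Order these subsets by reverse inclusion. For $z\in\mathcal T$, declare $z\preceq P$ if $z\preceq\phi(i)$ for every $i\in P\cap I$. No subset $P$ lies below an element of $\mathcal T$.

This is a meet-semilattice. Meets within $\mathcal T$ are unchanged, and

$$P\wedge z=z\wedge\bigwedge_{i\in P\cap I}\phi(i),\qquad P\wedge P'=\begin{cases}P\cup P',&|P\cup P'|\le2,\\ \bigwedge_{i\in(P\cup P')\cap I}\phi(i),&\text{otherwise.}\end{cases}$$

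Since $q\le34t^2/\kappa^2$ and $|\mathcal T|\le2^{36a_0^2}$, we have $|\mathcal V|\le2^{2q}+|\mathcal T|\le2^{69t^2/\kappa^2}\le e^{48t^2/\kappa^2}$.

**The scales.** Set

$$\sigma_{\{o\}}=1,\qquad\sigma_{\{i\}}=s\ \ (i\in I),\qquad\sigma_P=\kappa s\ \ (|P|=2),\qquad\sigma_z=u\,\omega(z)\ \ (z\in\mathcal T).$$

All scales lie in $[1/8,\max\{\kappa s,uD\}]$. The upper endpoint is at most $t$ in (a) and at most $\kappa^2s$ in (b), which gives the claimed scale ratios.

Subadditivity is immediate for comparable elements, including $\{o\}$ together with any $z\in\mathcal T$. Within $\mathcal T$, it follows from Lemma C.2. Four cases remain.

- Two distinct singletons have a meet of scale $\kappa s$, and at least one of them has scale $s$.
- If $|P\cup P'|\ge3$, then one of $P,P'$ has scale $\kappa s$. Their meet has scale at most $4u\le\kappa\cdot\kappa s$.
- If $|P|=2$ and $z\in\mathcal T$, the meet has scale at most $\sigma_z+2u\le\sigma_z+\kappa\sigma_P$.
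- If $P=\{i\}$ and $z\in\mathcal T$, the meet has scale at most $\sigma_z+u$. For $\kappa\ge2$, this is at most $2\sigma_z\le\kappa\sigma_z$. For $\kappa<2$, we have $u\le s=\sigma_P$.

**The errors.** Give each node $x$ of height $h$ a Gaussian variable $Y_x$ of variance $u^2\nu_h$. Here $\nu_h=2^{h-1}$ for $h<H$, and $\nu_H=\max\{1,D/2\}^2$. Since $|S|\nu_h\le\omega(h,S)^2$, we can define

$$\widehat m_{(h,S)}=\sum_{x\in S}Y_x+\zeta_{(h,S)},$$

where $\zeta_{(h,S)}$ is a centered Gaussian variable that brings the variance up to $\sigma_{(h,S)}^2$. Each $\widehat m_P$ is Gaussian with variance $\sigma_P^2$. All the variables $Y_x$, $\zeta_z$ and $\widehat m_P$ are independent.

The correlation matrix is the identity outside the block indexed by $\mathcal T$. Its largest eigenvalue is therefore at most $|\mathcal T|\le e^{25a_0^2}$. It is the identity when $H=0$, which covers (b) and the case $t\le\kappa^2$ of (a).

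**The instances.** Under $\mathfrak s_o$, the target is $0$ and every $Y_x$ is centered. We set $\eta_P=0$ if $o\in P$, and $\eta_P=\Delta$ otherwise. The designated candidate is $\{o\}$.

The instance $\mathfrak s_i$ has target $\Delta$. It is obtained from $\mathfrak s_o$ by raising the means of $\widehat m_{\{o,i\}}$ and of $Y_{\mathrm{pre}_h(i)}$, $0\le h\le H$, to $\Delta$. Every $P$ containing $i$ now has mean $\Delta$. Every $(h,S)\preceq\{i\}$ contains exactly one shifted node and also has mean $\Delta$. We may therefore designate $\{i\}$.

**The second moment.** After the independent variables are standardized, the inner product in Lemma C.1 equals

$$\frac{a^2}{\nu_H}+\sum_{h<H}a^22^{1-h}\,\mathbf 1\{\mathrm{pre}_h(i)=\mathrm{pre}_h(i')\}+\frac{t^2}{16\kappa^2}\,\mathbf 1\{i=i'\}.$$

If the least height at which the prefixes agree is $h<H$, the middle sum is at most $4a^22^{-h}$. For independent uniform $i,i'$, this event has probability at most $2^{-\ell_h}$. Treating $i=i'$ separately, we obtain

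$$\chi\le e^{a^2/\nu_H}\Big(1+\sum_{h<H}2^{-\ell_h}e^{4a^22^{-h}}+2^{-q}e^{4a^2+t^2/(16\kappa^2)}\Big).$$

The last term in parentheses is at most one by the choice of $q$. The sum is empty unless we are in (a), where $a=D$. Its terms are then at most $\exp(-D^22^{-h})$. The numbers $D^22^{-h}$ are distinct positive integers, so the sum is less than one.

Thus $\chi\le3e^4$ in (a), and $\chi\le3e^{a_0^2}=3s$ in (b). In both cases, Lemma C.1 gives a ratio of at least

$$\frac{ts/4}{24e^4s}\ge\frac t{5300}.\qquad\square$$

### C.4 Proofs of Theorem 4.1 and its corollaries

**Upper bound.** The estimator at the least element of $\mathcal V$ has MAE at most $b_v+\rho\sigma_v$ for every $v$. Proposition 4.1 and Theorem 4.2 give the other two terms of $\Psi$, with constants at most $48\sqrt7<128$.

**Lower bound.** Put $t=\Psi/8$, so that $\rho\ge8t$. It suffices to find an admissible design with ratio at least $t/5300$.

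If $t<1$, use a two-element chain with unit scales and independent errors. Lemma C.1, applied to the mean vectors $(0,0)$ and $(1,1)$, gives a ratio of at least $1/(8e^2)$.

If $1\le t\le\kappa$, design (c) has scale ratio $et\le\rho$ and is admissible. It is also admissible if $t>\kappa$ and $\log(\rho/\kappa)\ge t^2/\kappa^2$.

In the remaining case, $t>\kappa$, and the second term of $\Psi$ gives $\log K\ge63t^2/\kappa^2$. Designs (a) and (b) therefore have at most $K$ elements. If $t\le\kappa^2$, design (a) has independent errors and is admissible. Otherwise $a_0=t/\kappa^2>1$, and the third term of $\Psi$ gives

$$\log\lambda+\log^+(\rho/\kappa^2)\ge63a_0^2 .$$

If $\log\lambda\ge31a_0^2$, design (a) is admissible. If not, then $\rho\ge\kappa^2e^{31a_0^2}$, and design (b) is admissible. This proves Theorem 4.1.

**Corollaries.** Corollary 4.2 follows by letting $K\to\infty$. For Corollary 4.1, write $y=\log(K\rho)$. The hypothesis gives $\rho\ge\kappa^2$, and the three terms of $\Psi$ can be bounded as follows.

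- Since $\rho^2\ge\kappa^2\max\{\log K,\rho\}$, the first term is at least $\kappa\sqrt{y/2}$.
- Since $\log(\rho/\kappa)\ge\frac12\log\rho$, the second term lies between $\kappa\sqrt{y/2}$ and $\kappa\sqrt y$.
- With $\lambda=K$, the third term is at least $\kappa\sqrt{\kappa^2+y-\log\kappa^2}\ge\kappa\sqrt y$.

Hence $\Psi\asymp\kappa\sqrt y$. □
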